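# The penalized Fischer-Burmeister function on second-order cones: spurious minima and a harmonic-mean penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized Fischer-Burmeister (FB) function was carried over to second-order cones by taking the Jordan product of two projections as the penalty. It was left open whether its merit function can globalize Newton's method for monotone problems. We show that, for every penalty parameter, this merit function can have a nondegenerate local minimizer that is not a solution, already for a strictly feasible linear program over one three-dimensional cone.

We then construct a closed-form penalty from harmonic means of the eigenvalues of the FB function. On products of second-order and semidefinite cones, the new function agrees with the scalar one on commuting pairs, is strongly semismooth, and has a continuously differentiable squared norm. For monotone problems every stationary point is a solution. Under strict feasibility the level sets are bounded, and a line search Newton method drives the residual to zero from any starting point. Convergence is quadratic if the data have locally Lipschitz Jacobians and the FB nonsingularity condition holds at an accumulation point. Within a class of homogeneous means, only the harmonic mean makes the reformulation of all strongly monotone $3\times3$ semidefinite problems injective.

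**Keywords** Second-order cone complementarity problem · Penalized Fischer-Burmeister function · Spurious local minimizer · Harmonic mean · Semismooth Newton method

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$ be a product of second-order cones (SOCs), and let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
The standard case is $G(\zeta)=\zeta$. By [4], the optimality conditions of $\min\{g(x):Ax=b,\ x\in\mathcal K\}$ also have this form, with
$$F(\zeta)=\bar x+P\zeta,\qquad G(\zeta)=\nabla g(F(\zeta))-(I-P)\zeta,\tag{2}$$
where $A\bar x=b$ and $P$ is the orthogonal projector onto $\ker A$.

We call (1) *monotone* if, for all $\zeta,\zeta'$,
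$$\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge0,\tag{3}$$
the matrix $F'(\zeta)+G'(\zeta)$ is nonsingular, and $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. This covers the standard case with $F$ monotone, and (2) with $g$ convex and $C^2$. The problem is *strictly feasible* if $F(\bar\zeta),G(\bar\zeta)\in\operatorname{int}\mathcal K$ for some $\bar\zeta$.

The FB function is $\phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}$, with powers taken in the Jordan product $\circ$. It is strongly semismooth [18]. Its squared norm is smooth and has no spurious stationary points on monotone problems [4, 19], but strict feasibility does not bound its level sets. On the orthant, Chen, Chen and Kanzow [2] removed this defect, keeping the other properties, with
$$\rho\,\phi_{\rm FB}(a,b)+(1-\rho)\,a_+b_+,\qquad\rho\in(0,1).\tag{4}$$
Pan, Chen, Kum and Lim [15] (see also [12]) studied the extension
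$$\phi_\rho(x,y)=\rho\,\phi_{\rm FB}(x,y)+(1-\rho)\,x_+\circ y_+,\qquad\Psi_\rho(\zeta)=\tfrac12\|\phi_\rho(F(\zeta),G(\zeta))\|^2,\tag{5}$$
where $x_+$ is the projection onto the cone. They proved strong semismoothness and boundedness of level sets, and found that $\Psi_\rho$ is not smooth. They asked whether the penalized function can be made effective for monotone SOCCPs, and left its globalization open.

Other approaches to monotone problems give up the single square equation. They add a function of $\langle x,y\rangle$ to the merit function [3, 21], use an overdetermined system [14], or introduce smoothing and regularization parameters [5, 7, 10]. As far as we know, the literature contains no extension of (4) to SOCs that keeps its global properties.

We answer the question of [15] in two parts.

The function (5) fails, for a reason that goes beyond nonsmoothness. For every $\rho$, $\Psi_\rho$ can have a spurious local minimizer near which it is analytic (Theorem 3.1). On $\mathcal K^3$, spurious stationary points remain for every $C^1$ function of $(x_+,y_+)$ that respects the symmetries of the cone and extends the scalar product (Theorem 3.2).

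A different extension of (4) succeeds. Put
$$w=(x^2+y^2)^{1/2},\qquad s=x+y-w,\qquad t=\tfrac12(x+y+w).\tag{6}$$
Then $x\circ y=s\circ t$. Jordan multiplication by $s$ scales the Peirce components of $t$ by *arithmetic* means of the eigenvalues of $s$. We use *harmonic* means of the positive eigenvalues instead, and call the result $H_s(t)$. Define
$$\hat\phi_\rho(x,y)=\rho\,s+(1-\rho)H_s(t).\tag{7}$$
On one SOC, with $s=(s_1,s_2)$, $t=(t_1,t_2)$ and $\bar s=s_2/\|s_2\|$, the penalty is
$$H_s(t)=\begin{cases}0,&s_1\le-\|s_2\|,\\ \tfrac12(s_1+\|s_2\|)(t_1+\bar s^Tt_2)\,(1,\bar s),&-\|s_2\|<s_1\le\|s_2\|,\\ x\circ y-s_1^{-1}\big(0,\ \|s_2\|^2t_2-(s_2^Tt_2)s_2\big),&s_1>\|s_2\|.\end{cases}\tag{8}$$
Sections 4–6 prove the properties of $\hat\phi_\rho$ listed in the abstract, for every $\rho\in(0,1)$.

Harmonic-mean multipliers are familiar in matrix analysis [11]. Our key trace identity (14) is of the type used for the map $x\circ y$ in interior-point theory [13], applied here to $s^{-1}$ and the residual. The line search scheme follows [8].

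We write $\mathbb S^m$ for the real symmetric matrices, with $\langle x,y\rangle=\operatorname{tr}(xy)$, $x\circ y=(xy+yx)/2$ and $L_xy=x\circ y$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. A star denotes an adjoint, and $[a,b]=ab-ba$.

## 2 Preliminaries

Let $\mathbb A\subseteq\mathbb S^m$ be a subspace that contains $I$ and is closed under $\circ$, and let $\mathcal K=\mathbb A\cap\mathbb S^m_+$. Such a space contains the spectral projectors of its elements and the products $xzy+yzx$.

This setting includes the SOCs. Choose anticommuting symmetric matrices $C_1,\dots,C_l$ of order $2^l$ with $C_j^2=I$ and trace zero, for example tensor products of the real Pauli matrices. The map $(x_1,x_2)\mapsto x_1I+\sum_j(x_2)_jC_j$ preserves the Jordan product and the cone, and multiplies inner products by $2^l$. Block diagonal matrices, with the same $l$ in each block, give all products of SOCs. Semidefinite factors are included through $x\mapsto x\otimes I$. From now on, $F,G:\mathbb A\to\mathbb A$.

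A locally Lipschitz, directionally differentiable map $f$ is *strongly semismooth* at $z$ if $f(z+d)-f(z)-Vd=O(\|d\|^2)$ for all $V$ in the Clarke Jacobian $\partial f(z+d)$; see [6, 16]. We use four known facts.

- The property is preserved under composition [9, Theorem 19].
- The maps $(\cdot)_+$ and $\phi_{\rm FB}$ have it on $\mathbb S^m$ [17, 18].
- Null sets may be ignored when computing $\partial f$ [20].
- A real $L$-Lipschitz function, applied to symmetric matrices, is $L$-Lipschitz in the Frobenius norm [1].

The first lemma collects facts about the FB function, close to those in [18, 19].

**Lemma 2.1** *Let $w,s,t$ be given by (6), and let $w',s',t'$ correspond to $(x',y')$.*

(a) *If $v\succ0$ and $v^2\succeq x^2+y^2$, then $\|x\circ k\|^2+\|y\circ k\|^2\le\|v\circ k\|^2$ for all $k\in\mathbb S^m$.*

(b) *$\|w-w'\|^2\le\|x-x'\|^2+\|y-y'\|^2$ and $\langle x-x',y-y'\rangle\le\langle s-s',t-t'\rangle$.*

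(c) *$x\succeq s$, $y\succeq s$ and $\langle x,y\rangle=\langle s,t\rangle$.*

*Proof* (a) Since $2\|x\circ k\|^2=\operatorname{tr}(x^2k^2)+\operatorname{tr}(xkxk)$, it suffices to show $\langle k,xkx+yky\rangle\le\langle k,vkv\rangle$. Both operators are self-adjoint, and the second is positive definite. If $xkx+yky=\lambda vkv$ with $\|k\|_2=1$, then $-v^2\preceq\lambda vkv\preceq v^2$, so $|\lambda|\le1$. This bound on the generalized eigenvalues proves the claim.

(b) The derivative of $v=(x^2+y^2+\varepsilon I)^{1/2}$ is $(d,d')\mapsto L_v^{-1}(x\circ d+y\circ d')$. Its adjoint sends $v\circ k$ to $(x\circ k,y\circ k)$, so its norm is at most $1$. Letting $\varepsilon\downarrow0$ gives the first inequality. The second follows from $2\langle s-s',t-t'\rangle=\|x-x'+y-y'\|^2-\|w-w'\|^2$.

(c) Operator monotonicity of the square root gives $w\succeq x$ and $w\succeq y$. Also $2\langle s,t\rangle=\|x+y\|^2-\|w\|^2$. □

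Let $\mu(a,b)=2ab/(a+b)$ for $a,b>0$, and $\mu(a,b)=0$ otherwise. For a spectral decomposition $s=\sum_i\lambda_ic_i$, define
$$H_s(t)=\sum_{i,j}\mu(\lambda_i,\lambda_j)\,c_itc_j,\qquad\Xi(s,t)=\rho s+(1-\rho)H_s(t).\tag{9}$$
For $s\in\mathbb A$, the operator $H_s$ is self-adjoint and preserves $\mathbb A$. It is positively homogeneous in $s$ and satisfies $H_s(I)=s_+$. On an SOC, the Peirce components of $t$ are $\frac12(t_1\pm\bar s^Tt_2)(1,\pm\bar s)$ and $(0,t_2-(\bar s^Tt_2)\bar s)$, which gives (8).

**Lemma 2.2** (a) *Let $S$ and $T$ be the compressions of $s$ and $t$ to the positive eigenspace of $s$. Then $H_s(t)$ is supported on this subspace, where it is the unique solution $p$ of $S^{-1}\circ p=T$. If $T\succeq0$, then $H_s(t)\succeq0$.*

(b) *$\|H_s(t)-H_{s'}(t)\|\le4\|s-s'\|\,\|t\|$.*

(c) *The map $(s,t)\mapsto H_s(t)$ is strongly semismooth, and it is analytic where $s$ is nonsingular.*

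*Proof* (a) Compare entries in an eigenbasis of $S$. Positivity follows from $p=2\int_0^\infty e^{-\tau S^{-1}}Te^{-\tau S^{-1}}d\tau$.

(b) Let $g_j$ be an orthonormal eigenbasis of $s''$ with eigenvalues $\nu_j$, and put $M(s,s'')=\sum_j\mu(s,\nu_j)\,t\,g_jg_j^T$. Since $\mu(\cdot,\nu)$ is $2$-Lipschitz,
$$\|M(s,s'')-M(s',s'')\|^2\le4\|s-s'\|^2\sum_j\|tg_j\|^2=4\|s-s'\|^2\|t\|^2.$$
Now use $M(s,s)=H_s(t)$ and $M(s,s'')^T=M(s'',s)$, changing one argument at a time.

(c) The map is locally Lipschitz and semialgebraic, hence directionally differentiable. Near a given $s^0$, the Riesz projectors for its positive, zero and negative eigenvalues yield an analytic orthogonal matrix $Q(s)$ with
$$Q^TsQ=\operatorname{diag}(S_1,S_2,S_3),\qquad S_1\succ0,\quad S_3\prec0,\quad S_2(s^0)=0.$$
If $T_{ij}$ are the blocks of $Q^TtQ$, then
$$Q^TH_s(t)Q=\begin{pmatrix}P_{11}&P_{12}&0\\P_{12}^T&H_{S_2}(T_{22})&0\\0&0&0\end{pmatrix},\tag{10}$$
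where $S_1^{-1}\circ P_{11}=T_{11}$ and $S_1P_{12}+P_{12}(S_2)_+=2S_1T_{12}(S_2)_+$. Thus $P_{11}$ is analytic, and $P_{12}$ is an analytic function of $S_1$, $T_{12}$ and $(S_2)_+$. If $s^0$ is nonsingular, the middle block is absent.

It remains to prove strong semismoothness at points $(0,t^0)$. For nonsingular $s$, Euler's identity shows that the derivative at $(s,t)$ in the direction $(s,t-t^0)$ is $H_s(t)+H_s(t-t^0)$. The error is therefore $H_s(t-t^0)=O(\|s\|\,\|t-t^0\|)$. Singular $s$ form a null set, so this suffices. □

**Proposition 2.1** *Let $\hat\phi_\rho=\Xi(s,t)$ with $s,t$ as in (6).*

(a) *If $x$ and $y$ commute, then $\hat\phi_\rho(x,y)$ is the function (4) applied to their joint eigenvalues.*

(b) *With $p=H_s(t)$, we have $p\succeq0$ and*
$$\langle\hat\phi_\rho,s\rangle\ge\rho\|s\|^2,\qquad\|\hat\phi_\rho\|\ge\max\{\rho\|s\|,(1-\rho)\|p\|\},\qquad\langle x,y\rangle\le\operatorname{tr}p+\tfrac12\|s\|^2.\tag{11}$$

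(c) *$\hat\phi_\rho(x,y)=0$ if and only if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.*

(d) *$\hat\phi_\rho$ is strongly semismooth.*

*Proof* (a) For scalars, $st=ab$, and $s>0$ exactly when $a,b>0$.

(b) Since $t=w+s/2$, its compression $T$ is positive semidefinite. Hence $p\succeq0$ and $\langle p,s\rangle\ge0$, which gives the first two inequalities. With $s_-=s-s_+\preceq0$, we have $\langle s_+,t\rangle=\operatorname{tr}p$ and $\langle s_-,t\rangle\le\frac12\|s_-\|^2$. Lemma 2.1(c) gives the third.

(c) If $\hat\phi_\rho=0$, then $s=0$ by (11), and Lemma 2.1(c) applies. Conversely, complementary pairs commute, so (a) applies.

(d) Combine Lemma 2.2(c) with the strong semismoothness of $\phi_{\rm FB}$. □

## 3 Spurious minimizers of the projection penalty

We identify $\mathcal K^3$ with $\mathbb S^2_+$ by $x\mapsto\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}$, and write $e_{ij}$ for the matrix units. The counterexamples lie near a complementary pair $(\theta e_{11},0)$ with $\theta>0$. We magnify a neighborhood of this pair by putting
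$$x=\theta e_{11}+\varepsilon X,\qquad y=\varepsilon Y,\qquad X_{22}>0,\quad\det Y<0.$$
For small $\varepsilon>0$ we have $x_+=x\succ0$ and $y_+=\varepsilon Y_+$, and $Y_+$ is analytic in $Y$.

**Lemma 3.1** *The function $\varepsilon^{-1}\phi_{\rm FB}(x,y)$ extends analytically in $(\varepsilon,X,Y)$ to $\varepsilon=0$, with value*
$$\begin{pmatrix}Y_{11}&Y_{12}\\Y_{12}&\ell\end{pmatrix},\qquad\ell=X_{22}+Y_{22}-\omega,\quad\omega=(X_{22}^2+Y_{12}^2+Y_{22}^2)^{1/2}.$$

*Proof* For $B=x^2+y^2$ we have $\det B=\varepsilon^2\delta$, where $\delta$ is a polynomial equal to $\theta^2\omega^2>0$ at $\varepsilon=0$. Hence
$$w=\frac{B+\varepsilon\sqrt\delta\,I}{(\operatorname{tr}B+2\varepsilon\sqrt\delta)^{1/2}}=\theta e_{11}+\varepsilon\begin{pmatrix}X_{11}&X_{12}\\X_{12}&\omega\end{pmatrix}+O(\varepsilon^2),$$
and the middle expression is analytic across $\varepsilon=0$. □

Let $a=\theta(1-\rho)/\rho$. Any $a>0$ can be obtained by choosing $\theta$. By the lemma, $\frac12(\rho\varepsilon)^{-2}\|\phi_\rho(x,y)\|^2$ extends analytically to $\varepsilon=0$, where it equals
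$$f(Y)+\tfrac12\ell^2,\qquad f(Y)=\tfrac12\big(Y_{11}+a(Y_+)_{11}\big)^2+\big(Y_{12}+b(Y_+)_{12}\big)^2,\tag{12}$$
with $b=a/2$. The mechanism is visible in (12). The variable $X$ enters only through $\ell$, while the projection makes $f$ depend on $Y_{22}$ even where $\ell=0$.

When $Y_{12}=1$, write the positive eigenvalue of $Y$ as $\lambda=Y_{11}+u$ with $u>0$. Then
$$Y_{22}=\lambda-\frac1u,\qquad Y_+=\frac{\lambda}{1+u^2}\begin{pmatrix}1&u\\u&u^2\end{pmatrix}.\tag{13}$$
We denote differentiation with respect to $Y_{22}$ by $\partial$.

**Theorem 3.1** *For every $\rho\in(0,1)$ there is a linear program over $\mathcal K^3$ whose reformulation (2) is strictly feasible and has the following property. The function $\Psi_\rho$ has a local minimizer that does not solve (1), near which it is analytic with positive definite Hessian. The same occurs for a problem with $G(\zeta)=\zeta$ and $F(\zeta)=M\zeta+q$, where $M$ is symmetric positive definite.*

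*Proof* Take
$$Y^0=\begin{pmatrix}-2&1\\1&2/3\end{pmatrix},\qquad X^0=\tfrac34e_{22}.$$
Then $\omega=17/12$ and $\ell=0$. As $a\to0$, together with all derivatives near $Y^0$,
$$f=\tfrac12Y_{11}^2+Y_{12}^2+a\kappa(Y)+O(a^2),\qquad\kappa(Y)=(Y_+^2)_{11}.$$
On the line $Y_{11}=-2$, $Y_{12}=1$, formula (13) gives
$$\kappa=\frac{(u-2)^2}{1+u^2},\qquad\partial\kappa=\frac{2u^2(u-2)(1+2u)}{(1+u^2)^3}.$$
The point $Y^0$ corresponds to $u=3$. There $\partial\kappa=63/500$, and the logarithmic derivative of $\partial\kappa$ in $u$ is
$$\tfrac23+1+\tfrac27-\tfrac95=\tfrac{16}{105}>0.$$
Since $Y_{22}$ increases with $u$, also $\partial^2\kappa>0$ at $Y^0$.

Let $Z=\nabla f(Y^0)\in\mathbb S^2$. For small $a>0$,
$$Z=\begin{pmatrix}-2&1\\1&0\end{pmatrix}+O(a),\qquad Z_{22}=a\,\partial\kappa+O(a^2)>0,$$
so $Z$ is indefinite. In the coordinates $(Y_{11},Y_{12},Y_{22})$, the plane $Z^\perp$ has a basis $(1,1+O(a),0)$, $(0,O(a),1)$. In this basis the Hessian of $f$ is
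$$\begin{pmatrix}3+O(a)&O(a)\\O(a)&a\,\partial^2\kappa+O(a^2)\end{pmatrix},$$
which is positive definite for small $a$. Fix such an $a$ and the corresponding $\theta$.

Let $\bar x=\theta e_{11}+\varepsilon X^0\succ0$, and consider
$$\min\{\langle\varepsilon Y^0,x\rangle:\ x\in\bar x+\mathbb RZ,\ x\succeq0\}.$$
With $P$ the projector onto $\mathbb RZ$, its reformulation is $F(\zeta)=\bar x+P\zeta$, $G(\zeta)=\varepsilon Y^0-(I-P)\zeta$. Since $Z$ is indefinite, $Z^\perp$ contains a positive definite matrix. The problem is therefore strictly feasible.

The function $(\rho\varepsilon)^{-2}\Psi_\rho(\varepsilon\eta)$ extends analytically to a neighborhood of $(\varepsilon,\eta)=(0,0)$. At $\varepsilon=0$ it equals (12) with $X=X^0+P\eta$ and $Y=Y^0-(I-P)\eta$. Its gradient at $\eta=0$ vanishes, because $\ell=0$ and $\nabla f(Y^0)=Z$. Its Hessian form is
$$\nabla^2f(Y^0)[(I-P)\eta,(I-P)\eta]+(d\ell[\eta])^2.$$
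The first term is positive unless $\eta\in\mathbb RZ$, and $d\ell[Z]=\frac8{17}Z_{22}\ne0$. So the Hessian is positive definite. For small $\varepsilon>0$, the implicit function theorem gives a nearby critical point with positive definite Hessian. There $G(\zeta)$ is indefinite, so this point is not a solution.

For the last assertion, fix $\varepsilon$ and perturb the data to
$$F_\delta=F-\delta(I-P)\zeta,\qquad G_\delta=G+\delta P\zeta.$$
The minimizer persists for small $\delta>0$. Moreover $F_\delta=\bar x+M(G_\delta-\varepsilon Y^0)$ with $M=\delta^{-1}P+\delta(I-P)\succ0$. Take $G_\delta$ as the new variable. □

The next result shows that changing the product of the projections does not help.

**Theorem 3.2** *Let $\Pi:\mathbb S^2\times\mathbb S^2\to\mathbb S^2$ be continuously differentiable and equivariant under orthogonal conjugation. Suppose that $\Pi(x,y)=xy$ for commuting $x,y\succeq0$. Let $\rho\in(0,1)$ and $\phi=\rho\phi_{\rm FB}+(1-\rho)\Pi(x_+,y_+)$. Then there is $F(\zeta)=M\zeta+q$, with $M$ symmetric positive definite, such that $\frac12\|\phi(F(\zeta),\zeta)\|^2$ is $C^1$ near a stationary point that is not a solution.*

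*Proof* Choose $\theta$ so that $a=1$. The hypothesis on commuting pairs shows that $\partial_x\Pi(\theta e_{11},0)=0$, and that $D=\partial_y\Pi(\theta e_{11},0)$ satisfies $De_{11}=\theta e_{11}$ and $De_{22}=0$. Equivariance under $\operatorname{diag}(1,-1)$ makes $e_{12}+e_{21}$ an eigenvector of $D$. Thus, with $\psi=\frac12\|\phi\|^2$, the function $(\rho\varepsilon)^{-2}\psi(x,y)$ converges locally in $C^1$ to (12), for some real $b$.

Take $Y_{11}=0$, $Y_{12}=1$ and $u>1$ in (13), and put $z=u^2/(1+u^2)$. Then
$$f=\tfrac12z(1-z)+(1+bz)^2=1+(\tfrac12+2b)z+(b^2-\tfrac12)z^2,$$
which is never constant. Choose $Y_{22}>0$ with $\partial f\ne0$. The inner product of the $X$- and $Y$-gradients of (12) is
$$\ell\,(1-X_{22}/\omega)\big(\partial f+\ell\,(1-Y_{22}/\omega)\big).$$
Since $\ell$ changes sign at $X_{22}=1/(2Y_{22})$, this expression is negative for some nearby $X_{22}$.

For small $\varepsilon$ we obtain a pair $(x,y)$ with $y$ indefinite and $\langle\nabla_x\psi,\nabla_y\psi\rangle<0$. Hence $M\nabla_x\psi=-\nabla_y\psi$ for some symmetric positive definite $M$. With $F(\zeta)=x+M(\zeta-y)$, the point $\zeta=y$ is stationary. □

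## 4 B-subdifferential

We return to $\hat\phi_\rho$. It is analytic on the open set
$$\Omega=\{(x,y)\in\mathbb A^2:\ w\succ0,\ \det s\ne0\}.$$
The complement of $\Omega$ is null. Indeed, $\det(x^2+y^2)$ is a nonzero polynomial. Where $w\succ0$, the derivative of $s$ in the direction $(d,d)$ has norm at least $(2-\sqrt2)\|d\|$ by Lemma 2.1(b), so $s$ is a submersion there.

Let $\partial_\Omega\hat\phi_\rho(x,y)$ be the set of limits $[U\ V]$ of Jacobians along sequences in $\Omega$ converging to $(x,y)$. It is a nonempty subset of the B-subdifferential $\partial_B\hat\phi_\rho(x,y)$. As a set-valued map it is locally bounded and has closed graph.

We use the following identity twice. If $S,S'\succ0$, $R$ and $D$ are symmetric, $S^{-1}\circ R=A$, and $S^{-1}DS'^{-1}$ is symmetric, then
$$\langle D,R\circ(S^{-1}DS'^{-1})\rangle=\operatorname{tr}(RS^{-1}\cdot DS'^{-1}D)=\langle A,DS'^{-1}D\rangle.\tag{14}$$
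The right side is nonnegative when $A\succeq0$.

**Lemma 4.1** *For $(x,y)\in\Omega$, let $\mathcal M$ be the derivative of $\Xi(\cdot,t)$ at $s$.*

(a) *$\mathcal Ms=\hat\phi_\rho(x,y)$.*

(b) *$\langle h,\mathcal MH_s(h)\rangle\ge0$ for all $h$.*

(c) *$\mathcal M$ and $\mathcal M^{-1}$ are bounded when $(x,y)$ ranges over a bounded subset of $\Omega$.*

*Proof* Part (a) is Euler's identity. For the rest we work in $\mathbb S^m$; the conclusions restrict to $\mathbb A$. In an eigenbasis of $s$, write $s=\operatorname{diag}(S,-\tilde S)$ with $S,\tilde S\succ0$. Then $\Xi(s,t)=\operatorname{diag}(R,-\rho\tilde S)$, where $R\succ0$ and
$$S^{-1}\circ R=A:=\rho I+(1-\rho)T\succeq\rho I.\tag{15}$$
Differentiating (15) gives $\mathcal M\operatorname{diag}(D,0)=\operatorname{diag}(E,0)$, with
$$S^{-1}\circ E=R\circ(S^{-1}DS^{-1}).\tag{16}$$

(b) Write $H_s(h)=\operatorname{diag}(D,0)$. By (16), $E=H_S(R\circ(S^{-1}DS^{-1}))$. Self-adjointness of $H_S$ and (14) give $\langle h,\mathcal MH_s(h)\rangle=\langle A,DS^{-1}D\rangle\ge0$.

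(c) Lemma 2.2(b) bounds $\mathcal M$. Put $N=RS^{-1}$. Its symmetric part is $A$, so $\|N^{-1}\|_2\le1/\rho$. Its entries are $2\lambda_iA_{ij}/(\lambda_i+\lambda_j)$, so $\|N\|\le2\|A\|$. We examine three kinds of directions.

First, $\mathcal M\operatorname{diag}(0,D)=\operatorname{diag}(0,\rho D)$.

Second, (16) and $S^{-1}=R^{-1}N$ show that $NDN^T=H_R(S^{-1}\circ E)$ is the symmetric part of $H_R(R^{-1}NE)$. In an eigenbasis of $R$, with eigenvalues $r_i$, the latter matrix has entries $2r_j(NE)_{ij}/(r_i+r_j)$. Hence $\|D\|\le4\rho^{-2}\|A\|\,\|E\|$.

Third, every off-diagonal direction has the form $[K,s]$ with $K=\begin{pmatrix}0&-B\\B^T&0\end{pmatrix}$. Its upper right block is $D=SB+B\tilde S$. Orthogonal equivariance of $\Xi$ gives
$$\mathcal M[K,s]=[K,\Xi(s,t)]+(1-\rho)H_s([t,K]).$$
The last term lies in the upper left block. So the upper right block of the image is $E=RB+\rho B\tilde S$, and its lower right block is zero. Let $b$ be a column of $B$, and $\nu$ the corresponding eigenvalue of $\tilde S$. Then
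$$\|Rb+\rho\nu b\|^2\ge\|Rb\|^2+\rho^2\nu^2\|b\|^2,\qquad\|Sb\|=\|N^{-1}Rb\|\le\|Rb\|/\rho.$$
Thus $\|D\|\le\sqrt2\,\|E\|/\rho$.

The operator $\mathcal M$ is therefore bounded and block triangular, and its diagonal blocks have bounded inverses. This proves (c). □

**Proposition 4.1** *Let $[U\ V]\in\partial_\Omega\hat\phi_\rho(x,y)$ and $h\in\mathbb A$. Put $u=U^*h$ and $v=V^*h$.*

(a) *$\langle u,v\rangle\ge0$ and $2\|w\|^2\langle u,v\rangle\ge\rho^2\langle h,s\rangle^2$.*

(b) *$\|h\|\le C\|u+v\|$, with $C$ uniform on bounded sets of $(x,y)$.*

(c) *If $(x,y)$ is complementary, then $[U\ V]=\mathcal M[U_0\ V_0]$, with $\mathcal M$ invertible and $[U_0\ V_0]\in\partial_B\phi_{\rm FB}(x,y)$.*

*Proof* For (a) and (b) it suffices to treat $(x,y)\in\Omega$ and pass to limits. Taking adjoints in $\mathbb A$, put
$$\alpha=\mathcal M^*h,\quad\beta=(1-\rho)H_s(h),\quad g=\alpha+\beta/2,\quad k=L_w^{-1}(\alpha-\beta/2).$$
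The chain rule gives $u=g-x\circ k$ and $v=g-y\circ k$. By Lemma 2.1(a),
$$\begin{aligned}2\langle u,v\rangle&=\|u+v-g\|^2+\|g\|^2-\|x\circ k\|^2-\|y\circ k\|^2\\&\ge\|u+v-g\|^2+2\langle\alpha,\beta\rangle.\end{aligned}\tag{17}$$
Lemma 4.1(b) gives $\langle\alpha,\beta\rangle\ge0$. By Lemma 4.1(a),
$$\langle u+v-g,w\rangle=\langle g,w\rangle-\langle x+y,\alpha-\beta/2\rangle=\langle\beta,t\rangle-\langle\alpha,s\rangle=-\rho\langle h,s\rangle.$$
The Cauchy-Schwarz inequality now yields (a).

Next, (17) gives $\|u+v-g\|\le\|u+v\|/\sqrt2$. Hence $\|\alpha\|\le\|g\|\le2\|u+v\|$, and (b) follows from Lemma 4.1(c).

On $\Omega$ we have $\hat\phi_\rho'=\mathcal M\,s'+(1-\rho)H_s\,t'$, where primes denote Jacobians in $(x,y)$. At a complementary limit point, $s\to0$, so the second term tends to zero. Lemma 4.1(c) and passage to a subsequence give (c). □

## 5 Nonsingularity conditions

Let $\hat\Phi_\rho(\zeta)=\hat\phi_\rho(F(\zeta),G(\zeta))$. Its Newton matrices are the elements of
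$$\mathcal J(\zeta)=\{UF'(\zeta)+VG'(\zeta):\ [U\ V]\in\partial_\Omega\hat\phi_\rho(F(\zeta),G(\zeta))\}.$$

We need a standard observation. Suppose that $F'+G'$ is nonsingular and $\langle F'd,G'd\rangle\ge0$ for all $d$. Then $\Gamma=(F'-G')(F'+G')^{-1}$ has operator norm $\gamma\le1$. If $F'^*u+G'^*v=0$, then
$$u+v=-\Gamma^*(u-v),\qquad4\langle u,v\rangle\le(\gamma^2-1)\|u-v\|^2.\tag{18}$$

**Theorem 5.1** *Every $J\in\mathcal J(\zeta)$ is nonsingular under either of the following conditions.*

(a) *$\langle F'(\zeta)d,G'(\zeta)d\rangle>0$ for all $d\ne0$.*

(b) *$\zeta$ solves (1), and $U_0F'(\zeta)+V_0G'(\zeta)$ is nonsingular for all $[U_0\ V_0]\in\partial_B\phi_{\rm FB}(F(\zeta),G(\zeta))$.*

*Proof* Under (a), $F'+G'$ is nonsingular and $\gamma<1$. If $J^*h=0$, then (18) and Proposition 4.1(a) give $u-v=0$ and then $u+v=0$. Proposition 4.1(b) gives $h=0$. Under (b), apply Proposition 4.1(c). □

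Condition (a) allows every complementarity pattern, including blocks where both $F$ and $G$ vanish. Condition (b) shows that the penalty destroys no local regularity of the FB system, however small $\rho$ is. There is also a global counterpart.

**Theorem 5.2** *If $\hat\phi_\rho(x,y)=\hat\phi_\rho(x',y')$, then*
$$\langle x-x',y-y'\rangle\le0.\tag{19}$$
*Hence $\hat\Phi_\rho$ is injective whenever (3) is strict for $\zeta\ne\zeta'$.*

*Proof* The common value is positive definite on the positive eigenspace of $s$, and equals $\rho s$ on its orthogonal complement. The same holds for $s'$. So $s$ and $s'$ have the same positive eigenspace and the same negative part. On that eigenspace, (15) reads $S^{-1}\circ R=A$ and $S'^{-1}\circ R=A'$, with a common $R$. For $D=S-S'$, we have $S^{-1}-S'^{-1}=-S^{-1}DS'^{-1}$. By (14),
$$(1-\rho)\langle s-s',t-t'\rangle=\langle D,A-A'\rangle=-\langle A,DS'^{-1}D\rangle\le0.$$
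Now apply Lemma 2.1(b). □

Conversely, if a function violates (19), then $x-x'=M(y-y')$ for some positive definite $M$. Its reformulation of a strongly monotone affine problem is then not injective. This requirement singles out the harmonic mean.

**Theorem 5.3** *Let $\nu:(0,\infty)^2\to(0,\infty)$ be symmetric and positively homogeneous of degree one, with $\nu(1,1)=1$. Suppose that $c=\lim_{\lambda\downarrow0}\nu(\lambda,1)/\lambda$ exists and is finite. Extend $\nu$ by zero and use it in place of $\mu$ in (9). If the resulting function (7) satisfies (19) on $\mathbb S^3$ for some $\rho\in(0,1)$, then $\nu=\mu$.*

*Proof* Let $S_0=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ have distinct positive entries, and put $\nu_{ij}=\nu(\lambda_i,\lambda_j)$. Take $A\succ\rho I$ and let $R=(\nu_{ij}A_{ij})$. For $S$ near $S_0$ and orthogonally similar to it, define $A(S)$ by $H^\nu_S(A(S))=R$. Put $t=(A(S)-\rho I)/(1-\rho)\succ0$.

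For small $\varepsilon>0$, set
$$u=t+\tfrac\varepsilon2S,\quad w=t-\tfrac\varepsilon2S,\quad v=(2w^2-u^2)^{1/2},\quad x=\tfrac12(u+v),\quad y=\tfrac12(u-v).$$
This pair has $s=\varepsilon S$ and the given $t$, so the function takes the value $\varepsilon R$ on it. Also $x=t+O(\varepsilon)$ and $y=\varepsilon S+O(\varepsilon^2)$. Dividing (19) by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\langle S-S_0,A(S)-A\rangle\le0.$$

Take $S=e^{\tau K}S_0e^{-\tau K}$ with $K$ skew, and let $\tau\to0$. Then $\langle\dot S,\dot A\rangle\le0$, where
$$\dot S=[K,S_0],\qquad\dot A_{ij}=[K,A]_{ij}-[K,R]_{ij}/\nu_{ij}.$$
This inequality is linear in $A$, so it extends to all $A\succeq0$. Choose $A=(0,1,1)^T(0,1,1)$ and $K_{23}=0$, and put $d_j=K_{1j}(\lambda_j-\lambda_1)$. We obtain $\sum_{j,k\in\{2,3\}}B_{jk}d_jd_k\ge0$, where
$$B_{jk}=\frac{1-\nu_{jk}/\nu_{1j}}{\lambda_1-\lambda_k}+\frac{1-\nu_{jk}/\nu_{1k}}{\lambda_1-\lambda_j}.$$
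Thus $B\succeq0$. As $\lambda_1\to\infty$ we have $\nu_{1j}\to c\lambda_j$, so $B_{jj}\ge0$ forces $c\ge1$. With $r=\nu_{23}/\mu(\lambda_2,\lambda_3)$,
$$\lim_{\lambda_1\to\infty}\lambda_1B=\frac2c\begin{pmatrix}c-1&c-r\\c-r&c-1\end{pmatrix},\qquad\lim_{\lambda_1\downarrow0}\lambda_1B=\frac2c\begin{pmatrix}1&r\\r&1\end{pmatrix}.$$
The first limit gives $r\ge1$, and the second gives $r\le1$. □

## 6 The new merit function and a global Newton method

Let $\hat\psi_\rho=\frac12\|\hat\phi_\rho\|^2$ and $\hat\Psi_\rho=\frac12\|\hat\Phi_\rho\|^2$.

**Proposition 6.1** *The function $\hat\psi_\rho$ is continuously differentiable.*

*Proof* It suffices to prove strict differentiability at each $z^0=(x^0,y^0)\in\mathbb S^m\times\mathbb S^m$ [6, Sect. 2.2]. We use one elementary rule: a product of two Lipschitz functions that both vanish at a point is strictly differentiable there. Consequently, so is the product of a Lipschitz function and a smooth function that vanishes at the point.

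Let $r^0=\hat\phi_\rho(z^0)$. Since
$$\hat\psi_\rho=\langle r^0,\hat\phi_\rho\rangle-\tfrac12\|r^0\|^2+\tfrac12\|\hat\phi_\rho-r^0\|^2,$$
we need only consider $\langle r^0,\hat\phi_\rho\rangle$.

We first show that $f(s,t)=\langle r^0,\Xi(s,t)\rangle$ is strictly differentiable at $(s^0,t^0)$. In the notation of (10), the analytic matrix $Q(s)^Tr^0Q(s)$ has vanishing $(1,2)$ and $(2,2)$ blocks at $s^0$. Its pairing with $P_{11}$ is analytic. Its pairings with the other blocks of (10) fall under the rule above. Let $(\alpha,\beta)$ be the resulting gradient of $f$.

Since $(s,t)$ is Lipschitz in $(x,y)$, it remains to prove strict differentiability at $z^0$ of
$$\langle\alpha,s\rangle+\langle\beta,t\rangle=\langle\alpha+\beta/2,x+y\rangle-\langle\alpha-\beta/2,w\rangle.$$
The matrices $x^0,y^0,s^0,t^0,r^0$ all vanish on $\ker w^0$. If $d$ is supported on this kernel, changing $s^0$ or $t^0$ by a multiple of $d$ changes only that diagonal block of $\Xi$. Hence $\langle\alpha,d\rangle=\langle\beta,d\rangle=0$. Such $d$ form the kernel of $L_{w^0}$, so $\alpha-\beta/2=w^0\circ k$ for some $k$. Finally,
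$$2\langle w^0\circ k,w\rangle=\big\langle k,\ x^2+y^2+(w^0)^2-(w-w^0)^2\big\rangle,$$
and the rule applies to the last term. □

By continuity, $\nabla\hat\psi_\rho=(U^*\hat\phi_\rho,V^*\hat\phi_\rho)$ for every $[U\ V]\in\partial_\Omega\hat\phi_\rho$. Therefore $\nabla\hat\Psi_\rho=J^*\hat\Phi_\rho$ for every $J\in\mathcal J(\zeta)$. Proposition 4.1(a) with $h=\hat\phi_\rho$, together with (11), gives
$$2(\|x\|^2+\|y\|^2)\,\langle\nabla_x\hat\psi_\rho,\nabla_y\hat\psi_\rho\rangle\ge\rho^4\|\phi_{\rm FB}(x,y)\|^4.\tag{20}$$

**Theorem 6.1** *Let (1) be monotone and $\rho\in(0,1)$.*

(a) *Every stationary point of $\hat\Psi_\rho$ solves (1).*

(b) *If (1) is strictly feasible, all level sets of $\hat\Psi_\rho$ are bounded.*

(c) *If, in addition, (3) is strict for $\zeta\ne\zeta'$, then $\hat\Phi_\rho$ is a homeomorphism of $\mathbb A$ onto itself.*

*Proof* (a) At a stationary point, (18) gives $\langle\nabla_x\hat\psi_\rho,\nabla_y\hat\psi_\rho\rangle\le0$. Then (20) gives $\phi_{\rm FB}=0$.

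(b) Write $x=F(\zeta)$ and $y=G(\zeta)$. On a level set, (11) and Lemma 2.1(c) provide $c>0$ with $x,y\succeq-cI$ and $\langle x,y\rangle\le c$. Let $\bar x=F(\bar\zeta)\succ0$ and $\bar y=G(\bar\zeta)\succ0$. By (3),
$$\langle x+cI,\bar y\rangle+\langle y+cI,\bar x\rangle\le c+\langle\bar x,\bar y\rangle+c\operatorname{tr}(\bar x+\bar y).$$
This bounds the positive semidefinite matrices $x+cI$ and $y+cI$, and hence $\zeta$.

(c) The map is continuous, injective by Theorem 5.2, and proper by (b). Its image is closed, and is open by invariance of domain. □

**Algorithm 6.1** Fix $\sigma\in(0,\frac12)$, $\Delta\in(0,\infty]$ and any $\zeta^0$. While $\hat\Phi_\rho(\zeta^k)\ne0$, do the following.

1. Choose $J_k\in\mathcal J(\zeta^k)$. Take $d^k=-J_k^{-1}\hat\Phi_\rho(\zeta^k)$ if this vector is defined and has norm at most $\Delta$. Otherwise take $d^k=-\nabla\hat\Psi_\rho(\zeta^k)$.
2. Set $\zeta^{k+1}=\zeta^k+\tau_kd^k$, where $\tau_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with
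$$\hat\Psi_\rho(\zeta^k+\tau_kd^k)\le\hat\Psi_\rho(\zeta^k)+\sigma\tau_k\langle\nabla\hat\Psi_\rho(\zeta^k),d^k\rangle.$$

**Theorem 6.2** *Let (1) be monotone and strictly feasible. Suppose that $\Delta<\infty$, or that condition (a) of Theorem 5.1 holds at every point. Then Algorithm 6.1 stops at a solution, or generates a sequence with the following properties.*

(a) *The iterates are bounded, $\hat\Psi_\rho(\zeta^k)\to0$, and every accumulation point solves (1).*

(b) *Suppose that an accumulation point $\zeta^*$ satisfies either condition of Theorem 5.1. Then $\zeta^k\to\zeta^*$ Q-superlinearly, with full Newton steps for all large $k$. The rate is Q-quadratic if $F'$ and $G'$ are locally Lipschitz.*

*Proof* (a) The slope $\langle\nabla\hat\Psi_\rho,d^k\rangle$ equals $-2\hat\Psi_\rho$ or $-\|\nabla\hat\Psi_\rho\|^2$. It is negative by Theorem 6.1(a), so the line search is well defined. The iterates stay in a compact level set. The directions are bounded; when $\Delta=\infty$, this follows from Theorem 5.1(a) and the closed graph of $\mathcal J$.

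If $\hat\Psi_\rho(\zeta^k)$ stayed above a positive number, compactness would keep the slopes below a negative constant. Uniform continuity of $\nabla\hat\Psi_\rho$ on bounded sets would then bound $\tau_k$ away from zero. This would force $\hat\Psi_\rho(\zeta^k)\to-\infty$, a contradiction.

(b) Near $\zeta^*$, the matrices $J\in\mathcal J(\zeta)$ have uniformly bounded inverses. Proposition 2.1(d) gives
$$\hat\Phi_\rho(\zeta)-J(\zeta-\zeta^*)=o(\|\zeta-\zeta^*\|),$$
with error $O(\|\zeta-\zeta^*\|^2)$ when $F'$ and $G'$ are locally Lipschitz. Hence $\|\hat\Phi_\rho(\zeta)\|\ge c\|\zeta-\zeta^*\|$ for some $c>0$, and the Newton step $d$ satisfies $\|\zeta+d-\zeta^*\|=o(\|\zeta-\zeta^*\|)$, with the corresponding quadratic bound. It follows that $\|d\|\le\Delta$ and $\hat\Psi_\rho(\zeta+d)=o(\hat\Psi_\rho(\zeta))$. Since $\sigma<\frac12$, the unit step is accepted. Once an iterate is close enough to $\zeta^*$, all later ones are closer, and the rates follow. □

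In particular, let $G(\zeta)=\zeta$, let $F'$ be positive definite everywhere, and let the problem be strictly feasible. Then the damped Newton method converges from every starting point, with no gradient steps.

## 7 Conclusions

The Jordan-product extension of the penalized FB function can trap descent methods on monotone SOCCPs, even on linear programs over $\mathcal K^3$. The harmonic-mean extension (7) is equally explicit and has the global properties sought in [15] for monotone problems. It also retains the local nonsingularity of the FB system for every penalty parameter.

Our results cover products of second-order and semidefinite cones, but not the exceptional symmetric cone or nonmonotone $P_0$ problems. The uniqueness theorem concerns only the stated class of means, on $\mathbb S^3$. We give no iteration complexity bound, and we have not tested the method numerically.

## References

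1. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
2. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer-Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
3. Chen, J.-S.: Two classes of merit functions for the second-order cone complementarity problem. Math. Methods Oper. Res. **64**, 495–519 (2006)
4. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
5. Chen, X.-D., Sun, D., Sun, J.: Complementarity functions and numerical experiments for second-order cone complementarity problems. Comput. Optim. Appl. **25**, 39–56 (2003)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
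8. De Luca, T., Facchinei, F., Kanzow, C.: A semismooth equation approach to the solution of nonlinear complementarity problems. Math. Program. **75**, 407–439 (1996)
9. Fischer, A.: Solution of monotone complementarity problems with locally Lipschitzian functions. Math. Program. **76**, 513–532 (1997)
10. Hayashi, S., Yamashita, N., Fukushima, M.: A combined smoothing and regularization method for monotone second-order cone complementarity problems. SIAM J. Optim. **15**, 593–615 (2005)
11. Hiai, F., Kosaki, H.: Means for matrices and comparison of their norms. Indiana Univ. Math. J. **48**, 899–936 (1999)
12. Kum, S.H., Lim, Y.D.: Coercivity and strong semismoothness of the penalized Fischer-Burmeister function for the symmetric cone complementarity problem. J. Optim. Theory Appl. **142**, 377–383 (2009)
13. Monteiro, R.D.C., Pang, J.-S.: On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res. **23**, 39–60 (1998)
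14. Pan, S., Chen, J.-S.: A least-square semismooth Newton method for the second-order cone complementarity problem. Optim. Methods Softw. **26**, 1–22 (2011)
15. Pan, S., Chen, J.-S., Kum, S., Lim, Y.: The penalized Fischer-Burmeister SOC complementarity function. Comput. Optim. Appl. **49**, 457–491 (2011)
16. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
17. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
18. Sun, D., Sun, J.: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. **103**, 575–581 (2005)
19. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
20. Warga, J.: Fat homeomorphisms and unbounded derivate containers. J. Math. Anal. Appl. **81**, 545–560 (1981)
21. Yamashita, N., Fukushima, M.: A new merit function and a descent method for semidefinite complementarity problems. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 405–420. Kluwer, Dordrecht (1999)
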